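# Post-Nonlinear Multiview Analysis: Exact Identifiability Conditions and Optimal Sample Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lyu and Fu proposed matching two post-nonlinear mixtures in order to remove unknown sensor distortions and extract the components that the mixtures share. Their guarantees use smooth functions and dense weights, and they allow fully dependent shared components only if each view has many private components. We first determine exactly how many channels the matching criterion tolerates. Beyond this threshold it fails, so their general theorem needs a restriction. We then add a rank constraint, which is void for square mixing matrices, and prove identifiability for any number of channels without smoothness or dense weights. One private component per view can suffice even when the shared components lie on a curve. A necessary and sufficient condition tells which distortions are removed. Finally, for latent vectors with a density on a convex body, we show that $N$ samples remove arbitrary continuous invertible distortions up to a mean absolute error of $O(1/N)$. This rate is minimax optimal, and a polynomial-time algorithm attains it.

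**Index Terms.** Multiview analysis, post-nonlinear mixture model, identifiability, sample complexity, linear programming.

## I. Introduction

Different measurements of one entity often contain a common signal together with view-specific interference. When the views are linear mixtures, *canonical correlation analysis* (CCA) [5] recovers the common signal up to a linear transformation, however strong the interference is [6]. Real sensors also distort what they receive. The *post-nonlinear* (PNL) model [7] describes this by applying an unknown invertible function to each channel.

Lyu and Fu [1] brought the two ideas together. They learn one function per channel and match linear combinations of the outputs across the views. Their main theorem states that a solution with dense weights cancels all distortions up to affine maps. Later work treated related single-view models [2], [3] and finite samples [2]–[4]. These analyses differentiate one scalar equation twice and examine the resulting linear system.

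Three questions remain. Does matching still work when there are many more channels than latent components? How much interference is needed when the shared components are dependent? How fast can the distortions be learned from samples, and can this be done efficiently?

**Contributions.** We answer these questions as follows.

- **Exact Threshold for Matching.** For generic mixing matrices and a bounded open latent domain, Theorem 1 gives a necessary and sufficient condition on the dimensions for the criterion of [1] to identify the shared components. It shows that [1, Thm. 2] is false for sufficiently tall mixing matrices.
- **Identifiability for Any Number of Channels.** With one added rank constraint, Theorem 2 establishes identifiability for all channel counts. It needs no differentiability, dense weights, or random mixing. It also reduces the number of private components needed for $K$ fully dependent shared components from about $\sqrt{2K}$ to one or two.
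- **Optimal Rate and an Efficient Algorithm.** Theorem 3 gives an $O(1/N)$ error bound whose constants do not depend on the distortions. Proposition 1 gives a matching lower bound. Theorem 4 attains the rate in polynomial time.

**Notation.** Bold letters denote vectors and matrices, $\dagger$ is the pseudo-inverse, and $(t)_+=\max(t,0)$. We write $\Delta_t\varphi(x)=\varphi(x+t)-\varphi(x)$. The symbols $\mathbb E$ and $\mathbb E_N$ denote the expectation over a fresh sample and the average over the $N$ observed samples. A property is *generic* if it fails only on a Lebesgue-null set of mixing matrices. The letter $C$ denotes a positive constant that may change from line to line.

## II. Background

### A. The Post-Nonlinear Multiview Model

Following [1], view $q\in\{1,2\}$ is generated by

$$
\mathbf y^{(q)}=\mathbf g^{(q)}(\mathbf x^{(q)}),\qquad 
\mathbf x^{(q)}=\mathbf A^{(q)}\begin{bmatrix}\mathbf s\\ \mathbf c^{(q)}\end{bmatrix}\in\mathbb R^{M_q}. \tag{1}
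$$

Here $\mathbf s\in\mathbb R^K$ is shared and $\mathbf c^{(q)}\in\mathbb R^{R_q}$ is private, with $K,R_q\ge1$ and $M_q\ge D_q:=K+R_q$. The map $\mathbf g^{(q)}$ acts entrywise through continuous invertible functions.

Let $\mathbf z=(\mathbf s,\mathbf c^{(1)},\mathbf c^{(2)})\in\mathbb R^D$, where $D=K+R_1+R_2$. We assume that $\mathbf z$ has finite second moments and takes values in a set $\mathcal Z$. Every nonempty relatively open subset of $\mathcal Z$ is assumed to have positive probability.

We use one index for all $M=M_1+M_2$ channels. For a channel $m$ of view $q$,

$$
y_m=g_m(x_m),\qquad x_m=\mathbf u_m^\top\mathbf s+\mathbf w_m^\top\mathbf c^{(q)}.
$$

We regard $x_m$ as a linear form on $\mathbb R^D$ and set $I_m=x_m(\mathcal Z)$. Two channels are *parallel* if their forms are proportional.

### B. The Matching Criterion

The criterion of [1], including the centering used there for extracting $\mathbf s$, seeks $\mathbf B^{(q)}\in\mathbb R^{K\times M_q}$ and entrywise maps $\mathbf f^{(q)}$ such that

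$$
\begin{aligned}
&\mathbf B^{(1)}\mathbf f^{(1)}(\mathbf y^{(1)})=\mathbf B^{(2)}\mathbf f^{(2)}(\mathbf y^{(2)})\quad\text{for all }\mathbf z\in\mathcal Z,\\
&\text{each } f_m\text{ is continuous and invertible, with }\mathbb E f_m(y_m)^2<\infty,\\
&\mathbf B^{(q)}\mathbf f^{(q)}(\mathbf y^{(q)})\text{ has mean }\mathbf 0\text{ and covariance }\mathbf I .
\end{aligned}\tag{2}
$$

Write $h_m=f_m\circ g_m$. The nonlinearity of channel $m$ is *removed* if $h_m$ is affine on $I_m$. The shared components are *identified* if

$$
\mathbf B^{(q)}\mathbf f^{(q)}(\mathbf y^{(q)})=\boldsymbol\Theta\mathbf s+\mathbf d\quad\text{with }\boldsymbol\Theta\text{ nonsingular}. \tag{3}
$$

Theorem 2 of [1] asserts removal for all $M_q\ge D_q$ when $\mathcal Z$ is an open box, the mixing is generic, and the $\mathbf B^{(q)}$ have no zero entries. Theorem 3 of [1] allows the entries of $\mathbf s$ to be functions of one another, provided that

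$$
R_q(R_q+1)/2\ge M_q. \tag{4}
$$

Both proofs use two derivatives of $h_m$. The proof of [1, Thm. 2] treats square matrices and then splits a tall matrix into groups of channels. However, the equation in (2) need not hold group by group.

## III. Proposed Approach

### A. When Does Matching Suffice?

A small example shows what can go wrong. Let $K=R_q=1$, let $\mathcal Z=(-1,1)^3$, and give each view the channels $s+c^{(q)}$, $s-c^{(q)}$ and $c^{(q)}$. In both views,

$$
(x_1+7)^2+(x_2+3)^2-2(x_3+2)^2=2(s+5)^2 .
$$

Each square is invertible on the range of its channel. After centering and scaling, this is a dense solution of (2) that removes no distortion. The next theorem locates the onset of this failure.

**Theorem 1 (Exact Threshold).** *Let $\mathcal Z$ be open and connected, let the mixing matrices be generic, and put $T_q=D_q(D_q+1)/2$. Consider the condition*

$$
(T_1-M_1)_+ +(T_2-M_2)_+>K(K-1)/2. \tag{5}
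$$

*(a) If (5) holds, every solution of (2) satisfies (3). If in addition $M_q<T_q+K$ for $q=1,2$, then $h_m$ is affine for every channel whose column of $\mathbf B^{(q)}$ is nonzero.*

*(b) If (5) fails and $\mathcal Z$ is bounded, then (2) has a solution with smooth $h_m$ and no zero entry in $\mathbf B^{(q)}$, for which no $h_m$ is affine and (3) fails.*

*Proof:* See Appendix A. ∎

### B. Proposed Formulation

In the example, the three transformed channels of a view are linearly independent, although the view has only two latent components. We exclude this by solving

$$
\text{Problem (2) subject to}\quad \operatorname{rank}\operatorname{Cov}\big(\mathbf f^{(q)}(\mathbf y^{(q)})\big)\le D_q,\quad q=1,2. \tag{6}
$$

For square mixing matrices the added constraint is void, so the results below then apply to (2) itself.

### C. Nonlinearity Removal

We replace random mixing by the following deterministic property.

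**Definition 1 (Covered Channel).** A channel $m$ is *covered* if $\mathbf w_m$ lies in the span of the vectors $\mathbf w_j$, where $j$ ranges over the channels of the same view that are not parallel to $m$.

**Theorem 2 (Nonlinearity Removal).** *Let $\mathcal Z=\mathcal S\times\mathcal C_1\times\mathcal C_2$, where the $\mathcal C_q$ are open, $\mathcal S$ lies in no affine hyperplane, and each $I_m$ is an interval. Assume that each $\mathbf A^{(q)}$ has full column rank and that all $\mathbf w_m\ne\mathbf 0$. For each view, assume at least one of the following:*

*(i) no two vectors $\mathbf w_m$ of the view are proportional;*

*(ii) no nonempty relatively open subset of $\mathcal S$ lies in an affine hyperplane.*

*Then (6) is feasible and all of its solutions satisfy (3). Moreover, $h_m$ is affine in every solution if and only if channel $m$ is covered.*

*Proof:* See Appendix B. ∎

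For generic matrices, no two channels are parallel and any $R_q$ vectors $\mathbf w_j$ of view $q$ are independent. Since $M_q\ge R_q+1$, every channel is then covered, and (i) holds whenever $R_q\ge2$.

Thus two private components per view suffice for every $K$, and $\mathcal S$ may even be finite. One private component suffices under (ii), which holds for open sets and for curves such as $(t,t^2,\dots,t^K)$. In contrast, (4) forces $R_q(R_q-1)\ge 2K$. The gain comes from using the $K$ matching equations together.

**Remark 1.** Conditions (i) and (ii) cannot both be dropped. Take $s\in\{0,1\}$, $c\in\mathbb R$, $x_1=c$ and $x_2=c+s$. Then $h_1(x)=h_2(x)=x+0.1\sin(2\pi x)$ gives $h_2(x_2)-h_1(x_1)=s$.

### D. Sample Complexity

**Assumption 1.** The vectors $\mathbf z_1,\dots,\mathbf z_N$ are i.i.d. The set $\mathcal Z$ is bounded, open and convex, and the density of $\mathbf z$ lies between two positive constants on it. Each $\mathbf A^{(q)}$ has full column rank, and every channel is covered and has $\mathbf w_m\ne\mathbf 0$.

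From now on, $\mathbf f^{(q)}$ also abbreviates $\mathbf f^{(q)}(\mathbf y^{(q)})$. Fix $L>0$. A candidate $(\mathbf f^{(q)},\mathbf B^{(q)},\mathcal V_q)_{q=1,2}$ is *admissible* if:

- each $f_m:\mathbb R\to[-L,L]$ is monotone, with sample mean $0$ and sample variance $1$;
- $\mathcal V_q\subseteq\mathbb R^{M_q}$ is a $D_q$-dimensional subspace containing the rows of $\mathbf B^{(q)}$;
- $\|\mathbf B^{(q)}\|\le L$, and $\mathbf B^{(q)}\mathbf f^{(q)}$ has sample covariance $\mathbf I$.

The sample version of (6) minimizes the loss

$$
\rho=\mathbb E_N\big\|\mathbf B^{(1)}\mathbf f^{(1)}-\mathbf B^{(2)}\mathbf f^{(2)}\big\|+\sum_{q=1}^2\mathbb E_N\operatorname{dist}\big(\mathbf f^{(q)},\mathcal V_q\big).
$$

**Theorem 3 (Finite-Sample Identifiability).** *Under Assumption 1, there is a constant $C$, depending only on the mixing matrices, the law of $\mathbf z$ and $L$, with the following property. For $\delta\in(0,1)$, with probability at least $1-\delta$, every admissible candidate with*

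$$
\varepsilon:=\rho+\frac{\log(2/\delta)}{N}\le \frac1C
$$

*satisfies, for some $\alpha_m,d_m,\boldsymbol\Theta,\mathbf d$ and all $m,q$,*

$$
\mathbb E\,|f_m(y_m)-\alpha_mx_m-d_m|\le C\varepsilon,\qquad |\alpha_m|\ge 1/C, \tag{7}
$$

$$
\mathbb E\,\big\|\mathbf B^{(q)}\mathbf f^{(q)}-\boldsymbol\Theta\mathbf s-\mathbf d\big\|\le C\varepsilon,\qquad \sigma_{\min}(\boldsymbol\Theta)\ge 1/C. \tag{8}
$$

*Proof:* See Appendices C–E. ∎

The candidate need not be a minimizer. The theorem therefore also applies to an imperfectly trained monotone network, through its observed loss. The rate in (7) cannot be improved by any method.

**Proposition 1 (Lower Bound).** *Under Assumption 1, fix a channel $m$ and the distortions of the other channels. There is a constant $C$ such that, for all $N\ge C$ and every estimator $\hat f$, some continuous increasing $g_m$ makes*

$$
\inf_{\alpha,d}\ \mathbb E\,|\alpha\hat f(y_m)+d-x_m|\ge \frac1{CN}
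$$

*hold with probability at least $1/2$.*

*Proof:* See Appendix F. ∎

### E. Related Works

For a single view with simplex-structured sources, Lyu and Fu [2] already showed that too many channels create spurious solutions. They proposed imposing their criterion on blocks of channels. Their null-space criterion [3] is the closest relative of (6). Its guarantee needs dense weights, differentiability, a strictly tall matrix, and an upper bound on the number of channels.

The finite-sample bounds in [2], [3] are of order $N^{-1/4}$. The bound in [3], for example, concerns $\mathbb E\|\mathbf h''\|^2$ and assumes four bounded derivatives and a global solution of a nonconvex problem. The same approach, which combines generalization bounds with numerical differentiation, was applied to the multiview criterion in [4]. Theorem 3 measures a different quantity, the recovery error itself, since here $\mathbf h''$ need not exist.

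For general nonlinear mixing, the shared components have been identified up to an invertible nonlinear map [8]–[10]; see the survey [11]. Han, Matthes and Shen [12], [13] obtain affine identification under specific latent priors and spectral separation conditions. Those works allow more general mixing than (1), whereas we use no parametric prior.

Several of our tools are borrowed. Fitting a low-rank model after monotone transformations goes back to Kruskal and Shepard [14], and additive implicit equations were studied in [15]. Isolating one term of a sum of ridge functions by differencing is classical [16], [17]. Lemma 1 below is a closed-range inequality of the kind studied in [18], [19], and we prove the version we need. Lemma 2 uses symmetrization with an offset [20] and the contraction argument [21].

## IV. Practical Implementation

### A. Reformulation

The loss $\rho$ is nonconvex, but on a suitable set of $D+1$ channels the problem becomes linear.

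**Definition 2 (Frame).** A set $J$ of $D+1$ channels is a *frame* for $m\in J$ if the forms $x_j$, $j\in J\setminus\{m\}$, are linearly independent and none is parallel to $x_m$.

A frame has a unique relation $\sum_{j\in J}\lambda_jx_j=0$ with $\lambda_m=-1$. At least three of its coefficients are nonzero.

Under Assumption 1 every channel $m$ has a frame. If $m$ belongs to view $q$, the other view spans all forms that do not involve $\mathbf c^{(q)}$, and none of its channels is parallel to $m$. Since $m$ is covered, the channels of view $q$ not parallel to $m$ complete this to a spanning set. For generic matrices one may simply take $m$, any $R_q$ further channels of view $q$, and any $D_{3-q}$ channels of the other view.

For a function $\varphi$ of $y_j$, sum its values at the $\lfloor N/2\rfloor$ largest samples of $y_j$, subtract its values at the $\lfloor N/2\rfloor$ smallest, and divide by $N$. Call the result $\Gamma_j(\varphi)$. Given a frame $J$ for $m$, consider

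$$
\begin{aligned}
\text{minimize }\ &t\\
\text{subject to }\ &\varphi_j=\varphi_j^+-\varphi_j^-,\quad \varphi_j^\pm\text{ nondecreasing},\quad|\varphi_j^\pm|\le t\quad(j\in J),\\
&\textstyle\sum_{j\in J}\varphi_j(y_{j,\ell})=0\quad(\ell=1,\dots,N),\qquad \Gamma_m(\varphi_m)=1 .
\end{aligned}\tag{9}
$$

Only the values at the samples are unknown, so (9) is a linear program in $O(DN)$ variables. We extend the solution by linear interpolation, and by constants outside the sampled range.

### B. Proposed Algorithm

**Algorithm 1.**

1. For each channel $m$, solve (9).
2. Solve (9) again, imposing $\varphi_j^-=0$ if the first solution had $\Gamma_j(\varphi_j)\ge0$, and $\varphi_j^+=0$ otherwise. Standardize the new $\varphi_m$ to obtain $f_m$.
3. Let $\mathcal V_q$ be the leading $D_q$-dimensional principal subspace of the samples of $\mathbf f^{(q)}$. Obtain $\mathbf B^{(q)}$ by $K$-component linear CCA of the data projected onto $\mathcal V_1$ and $\mathcal V_2$.

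The algorithm runs in polynomial time. For generic mixing, its only inputs are the data and $K,R_1,R_2$.

**Theorem 4 (Guarantee for Algorithm 1).** *Under Assumption 1, run Algorithm 1 with a frame for each channel. There are constants $L$ and $C$, depending only on the mixing matrices and the law of $\mathbf z$, such that the following holds for $N\ge C\log(2/\delta)$. With probability at least $1-\delta$, the output is admissible, has $\rho\le C\log(2/\delta)/N$, and satisfies (7) and (8) with $\varepsilon=\log(2/\delta)/N$.*

*Proof:* See Appendix G. ∎

## V. Conclusion

We found the exact range of dimensions in which matching two generic PNL views identifies their shared components. A rank constraint extends identifiability to all channel counts and to strongly dependent shared components. Linear programming then learns the distortions at the optimal rate $1/N$.

The study is theoretical and, like [1], uses a noiseless model. The finite-sample results require a full-dimensional latent density, and we have not tracked how their constants grow with the dimensions. Noisy channels and finite-sample rates for singular laws of $\mathbf s$ are natural next problems.

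## Appendix A: Proof of Theorem 1

Put $T_0=K(K+1)/2$ and $T=T_1+T_2-T_0$. The right side of (5) equals $T_0-K$.

Let $\mathcal Q_q$ be the space of quadratic forms in $(\mathbf s,\mathbf c^{(q)})$, and let $\mathcal Q_0=\mathcal Q_1\cap\mathcal Q_2$ be the space of quadratic forms in $\mathbf s$. Then $\dim\mathcal Q_q=T_q$ and $\dim(\mathcal Q_1+\mathcal Q_2)=T$. We use two generic facts.

- **(G1)** If a set of at most $T$ channels has at most $T_q$ members in each view $q$, its squares $x_m^2$ are independent.
- **(G2)** The squares of at most $T_q-T_0$ channels of view $q$ are independent modulo $\mathcal Q_0$.

Each statement says that some minor is nonzero, so one example for each channel set suffices. Choose a basis of $\mathcal Q_0$ consisting of squares, and extend it by $T_q-T_0$ squares to a basis of $\mathcal Q_q$. Assign the extension squares to the channels of view $q$ first, and give distinct squares from $\mathcal Q_0$ to any remaining channels. The stated bounds ensure that there are enough.

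**Part (a).** Call a channel *active* if its column in $\mathbf B=[\mathbf B^{(1)},-\mathbf B^{(2)}]$ is nonzero.

Locally, we may convolve the identities $\sum_mB_{km}h_m(x_m)=0$ with a mollifier in $\mathbf z$. This keeps $\mathbf B$ and replaces each $h_m$ by a smooth function that converges locally uniformly to $h_m$ as the mollifier shrinks. To show that $h_m$ is affine, it therefore suffices to show that $h_m''=0$ for smooth local solutions. We use only that each $\mathbf B^{(q)}$ has rank $K$.

Fix a point, and let $\beta_m$ be the value of $h_m''$ there. Taking Hessians gives the identities of quadratic forms

$$
\sum_mB_{km}\beta_m\,x_m^2=0,\qquad k=1,\dots,K. \tag{10}
$$

Let $\mathcal T$ be the set of active channels with $\beta_m\neq0$. We repeatedly use one observation: if some columns of a rank-$K$ matrix have rank $r$, the matrix has at least $K-r$ other columns.

*Case 1: $M_q\le T_q$ for both views.* Here (5) reads $M<T+K$. Suppose that $\mathcal T$ is nonempty, and let $r\ge1$ be the rank of its columns in $\mathbf B$. Then (10) gives $r$ independent relations among the squares indexed by $\mathcal T$. By (G1), $|\mathcal T|\ge T+r$. Hence $M\ge T+K$, a contradiction. All active channels are therefore affine.

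*Case 2: one view, say the first, has $M_1>T_1$.* Here (5) reads $M_2<T_2-T_0+K$. Suppose that the part $\mathcal T_2$ of $\mathcal T$ in view 2 is nonempty, with column rank $r$. The view-2 terms of (10) sum to elements of $\mathcal Q_0$, so (G2) gives $|\mathcal T_2|\ge T_2-T_0+r$. Hence $M_2\ge T_2-T_0+K$, a contradiction. Thus the active channels of view 2 are affine, and $\mathcal T$ lies in view 1. If $\mathcal T$ is nonempty with column rank $r$, then (G1) gives $|\mathcal T|\ge T_1+r$, and so $M_1\ge T_1+K$. This proves the second claim of (a).

In both cases, one of the outputs $\mathbf B^{(q)}\mathbf f^{(q)}$ is affine in $(\mathbf s,\mathbf c^{(q)})$. It equals the other output, so its coefficient of $\mathbf c^{(q)}$ vanishes. Its covariance is $\mathbf I$, which gives (3).

**Part (b).** Let $n_q=\min(M_q,T_q)$. Failure of (5) means $n_1+n_2\ge T+K$. Define

$$
\mathcal R=\Big\{\mathbf b\in\mathbb R^M:\sum_mb_mx_m^2=0\Big\},\qquad \pi(\mathbf b)=\sum_{m\text{ in view }1}b_mx_m^2 .
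$$

By (G1), the squares of view $q$ span a space of dimension $n_q$. The intersection of these two spaces is $\pi(\mathcal R)\subseteq\mathcal Q_0$, and its dimension is at least $n_1+n_2-T\ge K$.

Also by (G1), the squares still span $\mathcal Q_1+\mathcal Q_2$ after any one channel is deleted. Hence no coordinate vanishes identically on $\mathcal R$. For almost every choice of rows $\mathbf b_1,\dots,\mathbf b_K\in\mathcal R$, the matrix $\mathbf B$ therefore has no zero column and the forms $\pi(\mathbf b_k)$ are independent.

Since $\mathcal Z$ is bounded, there is a $\mathbf z_0$, with shared part $\mathbf s_0$, such that no $x_m(\mathbf z+\mathbf z_0)$ vanishes on the closure of $\mathcal Z$. Let $h_m(x)$ be $(x+x_m(\mathbf z_0))^2$ minus its mean. This function is strictly monotone on $I_m$ and extends to a smooth bijection of $\mathbb R$. Put $f_m=h_m\circ g_m^{-1}$.

The two outputs agree, and their entries are the centered functions $\pi(\mathbf b_k)(\mathbf s+\mathbf s_0)$. Their quadratic parts are independent, so their covariance is nonsingular and (3) fails. Finally, whiten the output and apply a generic orthogonal matrix. This gives covariance $\mathbf I$ and makes every entry of $\mathbf B$ nonzero. ∎

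## Appendix B: Proof of Theorem 2

For feasibility, take the centered functions $g_m^{-1}$ and $\mathbf B^{(q)}=[\operatorname{Cov}(\mathbf s)^{-1/2},\mathbf 0](\mathbf A^{(q)})^\dagger$. Now fix any solution and one view, and drop the view index.

**Step 1: a dimension count.** Let $\mathcal H$ be the space of functions on $\mathcal Z$ spanned by $1$ and the $h_j(x_j)$ of this view. A continuous function that is almost surely constant is constant on $\mathcal Z$. Hence (6) gives $\dim\mathcal H\le1+K+R$.

Let $\mathcal H_0\subseteq\mathcal H$ consist of the functions of $\mathbf s$ alone. By matching and the product form of $\mathcal Z$, it contains the $K$ entries of $\mathbf B\mathbf f$. These entries and $1$ are orthonormal, so $\dim(\mathcal H/\mathcal H_0)\le R$.

Suppose that $\{\mathbf w_j\}_{j\in J}$ is a basis of $\mathbb R^R$. For fixed $\mathbf s$, the $x_j$ with $j\in J$ can be varied one at a time. Each $h_j$ is injective, so these $R$ functions are independent modulo $\mathcal H_0$. They therefore form a basis of the quotient, and every channel $m$ of the view satisfies

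$$
h_m(x_m)=\sum_{j\in J}\beta_jh_j(x_j)+\psi(\mathbf s) \tag{11}
$$

for some numbers $\beta_j$ and some function $\psi$.

**Step 2: covered channels.** Let $m$ be covered. The $\mathbf w_j$ span $\mathbb R^R$, so we can choose $J$ among the channels not parallel to $m$. Write $x_m=\sum_{j\in J}\lambda_jx_j+\mathbf v^\top\mathbf s$. Some $\lambda_j$ is nonzero because $\mathbf w_m\ne\mathbf 0$.

For each such $j$, let $\mathbf e_j$ be the direction of $\mathbf c$ that changes $x_m$ at unit rate and fixes every $x_i$ with $i\in J\setminus\{j\}$. Fix $\bar{\mathbf z}\in\mathcal Z$, with shared part $\bar{\mathbf s}$, and let $\bar x=x_m(\bar{\mathbf z})$. We claim that

$$
\Delta_t^2h_m(x)=0\quad\text{for all }x\text{ near }\bar x\text{ and all small }t. \tag{12}
$$

If two coefficients $\lambda_i,\lambda_j$ are nonzero, take successive differences of (11) along $t\mathbf e_i$ and $t\mathbf e_j$. The right side vanishes, and we obtain (12).

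Otherwise $x_m=\lambda_jx_j+\mathbf v^\top\mathbf s$ for a single $j$. Then (i) fails, so (ii) holds. Also $\mathbf v\ne\mathbf 0$, since $j$ is not parallel to $m$. One difference of (11) along $t\mathbf e_j$ gives

$$
\Delta_th_m(\lambda_jx_j+\mathbf v^\top\mathbf s)=\beta_j\,\Delta_{t/\lambda_j}h_j(x_j).
$$

Since $\mathcal C$ is open, we can replace $\bar{\mathbf s}$ by any nearby $\mathbf s\in\mathcal S$ and adjust $\mathbf c$ to keep $x_j$ fixed. Thus there is an $\eta>0$ such that

$$
\Delta_th_m\big(x+\mathbf v^\top(\mathbf s-\bar{\mathbf s})\big)=\Delta_th_m(x)
$$

whenever $\mathbf s\in\mathcal S$ and $|x-\bar x|,|t|,\|\mathbf s-\bar{\mathbf s}\|<\eta$. By (ii), the shift takes arbitrarily small nonzero values. A continuous function on an interval with arbitrarily small periods is constant. So $\Delta_th_m$ is constant on $(\bar x-\eta,\bar x+\eta)$, which gives (12).

By (12) and continuity, $h_m$ is affine near every point of the interval $I_m$. It is therefore affine on $I_m$.

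**Step 3: uncovered channels.** Let $m$ be uncovered, and let $\mathcal P$ be its class of parallel channels. All members of $\mathcal P$ are uncovered. There is a direction $\mathbf e$ with $\mathbf w_m^\top\mathbf e=1$ and $\mathbf w_j^\top\mathbf e=0$ for $j\notin\mathcal P$.

The total contribution of $\mathcal P$ to $\mathbf B\mathbf f$ is a function of $x_m$. Moving $\mathbf c$ along $\mathbf e$ changes neither $\mathbf B\mathbf f$ nor the other channels. Hence this contribution is locally constant, and so constant on $I_m$.

Together with Step 2, this shows that $\mathbf B\mathbf f$ is affine in $(\mathbf s,\mathbf c)$. It depends only on $\mathbf s$ and has covariance $\mathbf I$, so (3) holds.

It remains to show that an uncovered channel need not be affine. Write $x_j=\tau_jx_m$ for $j\in\mathcal P$, and take any bounded, continuous, strictly increasing $\varphi$ that is not affine on $I_m$. Set $h_j(x)=\tau_j\varphi(x/\tau_j)$ on $\mathcal P$ and $h_j(x)=x$ elsewhere. The transformed view equals

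$$
\mathbf A\begin{bmatrix}\mathbf s\\ \mathbf c+(\varphi(x_m)-x_m)\mathbf e\end{bmatrix}.
$$

After centering, it solves (6) with the matrices $\mathbf B^{(q)}$ used for feasibility. ∎

## Appendix C: A Stability Lemma

**Lemma 1.** *Under Assumption 1, let $J$ be a frame for $m$ with relation $(\lambda_j)$. There is a $\kappa\ge1$ with the following property. For any bounded measurable $\varphi_j$ and $F=\sum_{j\in J}\varphi_j(x_j)$, there are affine functions $a_j(x)=\tau\lambda_jx+d_j$ with $\sum_ja_j(x_j)\equiv0$ and*

$$
\sum_{j\in J}\mathbb E|\varphi_j(x_j)-a_j(x_j)|\le\kappa\,\mathbb E|F|.
$$

We use Whitney's inequality in $L^1$, combined with the scaling property of the modulus of smoothness [22, Chs. 2 and 6]. For a bounded interval $E$, $\varphi\in L^1(E)$ and $0<\theta\le1$, these give

$$
\min_{a\text{ affine}}\int_E|\varphi-a|\le \frac{C}{\theta^2}\sup_{0<t\le\theta|E|}\int_{\{u:\ u,\,u+2t\in E\}}|\Delta_t^2\varphi(u)|\,du. \tag{13}
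$$

*Proof:* By the density bounds, we may assume that $\mathbf z$ is uniform on $\mathcal Z$. Fix $i\in J$, write $\varphi=\varphi_i$, and rescale and shift $x=x_i$ so that its range is $(0,1)$.

**Step 1: isolating $\varphi$.** The vector $(x_j)_{j\in J}$ obeys only one linear relation, which has at least three nonzero coefficients. Hence there are directions $\mathbf e,\mathbf e'\in\mathbb R^D$ that both change $x$ at unit rate, such that no other $x_j$ changes along both. If $\lambda_i\ne0$, compensate the change of $x_i$ using a different second channel for each direction. If $\lambda_i=0$, change $x_i$ alone. Therefore

$$
\Delta_t^2\varphi(x(\mathbf z))=F(\mathbf z+t\mathbf e+t\mathbf e')-F(\mathbf z+t\mathbf e)-F(\mathbf z+t\mathbf e')+F(\mathbf z). \tag{14}
$$

**Step 2: geometry.** Let $p$ be the density of $x$. By Brunn's theorem on sections of convex bodies, $p^{1/(D-1)}$ is concave on $(0,1)$. Consequently,

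$$
p(u')\le4^{D-1}p(u)\qquad\text{whenever }u\le3/4\text{ and }u'\le4u. \tag{15}
$$

Take a ball in $\mathcal Z$ centered on the slice $\{x=1/2\}$, and contract it toward a boundary point with $x=0$ or $x=1$. This shows that each slice $\{x=u\}$ contains a point at distance at least $\min(u,1-u)/C$ from $\partial\mathcal Z$. Shrink the slice by a factor of two about that point. The shrunken slice has a fraction $2^{1-D}$ of the volume of the slice. By convexity, all of its points are at least half that distance from $\partial\mathcal Z$.

**Step 3: local approximation.** Let $E_0=(1/4,3/4)$ and $E_k=(2^{-k-2},2^{-k})$ for $k\ge1$. Put

$$
p_k=\inf_{E_k}p,\qquad \mu_k=\mathbb E\big[|F|\,1\{x\in E_k\}\big],
$$

so that $\sum_k\mu_k\le3\,\mathbb E|F|$.

Suppose that $0<t\le2^{-k}/C$ and $u,u+2t\in E_k$. If $\mathbf z$ lies in the shrunken slice at $u$, then all four points in (14) lie in $\mathcal Z\cap\{x\in E_k\}$. Integrate the absolute value of (14) over these $\mathbf z$ and $u$, and apply (13). We obtain affine functions $l_k$ with

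$$
p_k\int_{E_k}|\varphi-l_k|\le C\mu_k. \tag{16}
$$

**Step 4: summation.** By (15) and (16), $\int_{E_k}|\varphi-l_k|\,p\le C\mu_k$.

For $k\ge1$, the overlap $E_k\cap E_{k-1}$ is the right half of $(0,2^{-k})$. The $L^1$ norm of an affine function on an interval is at most a constant times its norm on the right half. Moreover, (15) gives $p\le C\min(p_k,p_{k-1})$ on $(0,2^{-k})$. Hence

$$
\int_0^{2^{-k}}|l_k-l_{k-1}|\,p\le C(\mu_k+\mu_{k-1}).
$$

On $(0,3/4)$, telescoping gives

$$
|\varphi-l_0|\le\sum_{k\ge0}|\varphi-l_k|\,1_{E_k}+\sum_{k\ge1}|l_k-l_{k-1}|\,1_{(0,2^{-k})}.
$$

Integrate against $p$, and repeat the argument at the right endpoint with the same $l_0$. This yields $\mathbb E|\varphi-l_0|\le C\,\mathbb E|F|$.

Doing this for every $i\in J$ gives affine approximants $a_i$. Their sum $G=\sum_ia_i(x_i)$ is affine in $\mathbf z$ and satisfies $\mathbb E|G|\le C\,\mathbb E|F|$. Its coefficients in the basis $\{1\}\cup\{x_j\}_{j\in J\setminus\{m\}}$ are therefore $O(\mathbb E|F|)$. Subtract the corresponding terms from the $a_j$ to make their sum zero. The slopes then form a multiple of $(\lambda_j)$. ∎

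## Appendix D: A Uniform Deviation Lemma

**Lemma 2.** *Under Assumption 1, fix $\theta\in(0,1]$ and $\Lambda>0$. With probability at least $1-\delta$,*

$$
\big|\,\mathbb E|F|-\mathbb E_N|F|\,\big|\le\theta\sum_{i=1}^n\mathbb E|(\varphi_i-a_i)(x_{m_i})|+C_{\theta,\Lambda}\frac{\log(2/\delta)}N
$$

*holds simultaneously for all $F=\sum_{i=1}^n(\varphi_i-a_i)(x_{m_i})$ with $n\le2M$, where $\varphi_i$ is monotone, $a_i$ is affine, and both are bounded by $\Lambda$ in absolute value on $I_{m_i}$.*

*Proof:* There are finitely many lists $(m_i)$, so fix one. The suprema below are measurable because the functions involved are bounded pointwise limits of a countable subfamily. Write $\omega=\sum_i\mathbb E|\varphi_i-a_i|$. For either choice of sign, let

$$
Z=N\sup\big[\pm(\mathbb E|F|-\mathbb E_N|F|)-\theta\omega\big].
$$

By Markov's inequality, it suffices to find a constant $\nu>0$ with $\mathsf E\,e^{\nu Z}\le C$. Here $\mathsf E$ averages over the samples and any auxiliary randomness.

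**Step 1: symmetrization.** Introduce an independent copy of the samples and independent uniform signs $\sigma_\ell$. Split the penalty equally between the two copies. Jensen's inequality gives

$$
\mathsf E\,e^{\nu Z}\le\mathsf E\exp\Big(2\nu\sup\Big[\sum_\ell\sigma_\ell|F(\mathbf z_\ell)|-\tfrac{\theta}{2}N\omega\Big]\Big).
$$

We remove the absolute values one at a time. Condition on everything except $\sigma_\ell$, write the bracket as $o+\sigma_\ell|t|$, and put $S_\pm=\sup(o\pm t)$. Then $\sup(o+|t|)=\max(S_+,S_-)$ and $\sup(o-|t|)\le\min(S_+,S_-)$. Replacing $|t|$ by $t$ thus cannot decrease the expectation.

The resulting supremum is at most a sum of $n$ variables of the form

$$
Y=\sup_{\varphi,a}\Big[\sum_\ell\sigma_\ell(\varphi-a)(x(\mathbf z_\ell))-\tfrac\theta2N\,\mathbb E|\varphi-a|\Big],
$$

where $x$ is one channel, rescaled to have range $(0,1)$.

**Step 2: intervals with a fixed endpoint.** For $u\in[0,1]$, let

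$$
V(u)=\sup_E\Big[\Big|\sum_\ell\sigma_\ell1\{x(\mathbf z_\ell)\in E\}\Big|-\tfrac\theta2N\Pr(x\in E)\Big]\ge0,
$$

where $E$ ranges over the empty set and the intervals with endpoint $u$.

Consider the intervals on one side of $u$ whose probability lies in $[(k-1)/N,k/N]$. They lie in one interval containing $n_k$ samples, where $n_k$ is binomial with mean at most $k$. Given the samples, the signed sums are partial sums of a simple random walk of length $n_k$. For $0<\gamma\le1$, Doob's maximal inequality bounds the probability that one of them exceeds $r$ in absolute value by

$$
2e^{-\gamma r}\,\mathsf E(\cosh\gamma)^{n_k}\le2e^{-\gamma r+k\gamma^2}.
$$

Take $\gamma=\theta/4$ and $r=t+\theta(k-1)/2$, and sum over $k\ge1$ and both sides. We obtain $\Pr(V(u)>t)\le Ce^{-\theta t/4}$. Hence

$$
\sup_u\ \mathsf E\,e^{\theta V(u)/8}\le C. \tag{17}
$$

**Step 3: level sets.** We have

$$
\varphi-a=\int_{-\Lambda}^{\Lambda}\big(1\{\varphi>t\}-1\{a>t\}\big)\,dt,
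$$

and $|\varphi-a|$ is the integral of the absolute value of the same integrand. Each level set is an initial or final segment of $(0,1)$.

If the two segments are attached to opposite ends, the integrand is a difference of indicators of disjoint intervals with endpoints $0$ and $1$. Level $t$ then contributes at most $V(0)+V(1)$ to $Y$.

If they are attached to the same end, the integrand is, up to sign, the indicator of an interval with endpoint $0$, $1$ or $a^{-1}(t)\in(0,1)$. Level $t$ then contributes at most the value of $V$ at that endpoint.

The slope of $a$ is at most $2\Lambda$ in absolute value. Substituting $u=a^{-1}(t)$ therefore gives

$$
Y\le2\Lambda\Big(V(0)+V(1)+\int_0^1V(u)\,du\Big).
$$

By (17) and convexity of the exponential, $\mathsf E\,e^{\nu Z}\le C$ for a small enough constant $\nu$. ∎

## Appendix E: Proof of Theorem 3

We may assume that $N\ge C\log(2/\delta)$, since otherwise there is nothing to prove. We work on the event where Lemma 2 holds for the finitely many pairs $(\theta,\Lambda)$ used below, and where the sample second-moment matrix of $(1,\mathbf z)$ is at least half of its expectation. By Hoeffding's inequality, the last condition fails with probability at most $Ce^{-N/C}$. After adjusting constants, the event has probability at least $1-\delta$.

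On this event, an affine function $G$ of $\mathbf z$ with coefficient vector $\boldsymbol\gamma$ satisfies $\|\boldsymbol\gamma\|^2\le C\,\mathbb E_NG^2\le C\|\boldsymbol\gamma\|\,\mathbb E_N|G|$. Thus

$$
\|\boldsymbol\gamma\|\le C\,\mathbb E_N|G|. \tag{18}
$$

For monotone $\varphi$ and affine $a$, both bounded by a constant, Lemma 2 with one term gives

$$
\mathbb E_N|\varphi-a|\le2\,\mathbb E|\varphi-a|+C\varepsilon. \tag{19}
$$

**Step 1: a common subspace.** The space

$$
\mathcal V=\{(\mathbf v_1,\mathbf v_2)\in\mathcal V_1\times\mathcal V_2:\ \mathbf B^{(1)}\mathbf v_1=\mathbf B^{(2)}\mathbf v_2\}
$$

has dimension $D_1+D_2-K=D$. The sample covariance of $\mathbf f^{(1)}$ has trace $M_1$, so the whitening constraint gives $\|(\mathbf B^{(1)})^\dagger\|\le\sqrt{M_1}$.

Project each $\mathbf f^{(q)}$ onto $\mathcal V_q$, and subtract $(\mathbf B^{(1)})^\dagger(\mathbf B^{(1)}\mathbf f^{(1)}-\mathbf B^{(2)}\mathbf f^{(2)})$ from the first projection. The result lies in $\mathcal V$. Hence

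$$
\mathbb E_N\operatorname{dist}\big((\mathbf f^{(1)},\mathbf f^{(2)}),\mathcal V\big)\le C\rho .
$$

**Step 2: one equation on a frame.** Fix $m$ and a frame $J$ for it. Since $|J|=D+1$, some unit vector $\mathbf b\perp\mathcal V$ is supported on $J$. The function $F=\sum_{j\in J}b_jh_j(x_j)$ then satisfies $\mathbb E_N|F|\le C\rho$.

Take the $a_j$ from Lemma 1. They are bounded by a constant because $\mathbb E|a_j|\le L+\kappa\,\mathbb E|F|\le C$. Also $F=\sum_j(b_jh_j-a_j)(x_j)$, and each $b_jh_j$ is monotone. Lemma 2 with $\theta=1/(2\kappa)$ gives

$$
\mathbb E|F|\le\mathbb E_N|F|+\tfrac12\mathbb E|F|+C\varepsilon.
$$

Therefore $\mathbb E|F|\le C\varepsilon$, and

$$
\mathbb E|b_jh_j(x_j)-\tau\lambda_jx_j-d_j|\le C\varepsilon,\qquad j\in J. \tag{20}
$$

**Step 3: the weight $b_m$ is not small.** Define the seminorm $\|\varphi\|_*=\inf_d\mathbb E|\varphi-d|$. Unit sample variance and $|h_j|\le L$ give $\mathbb E_N|h_j-d|\ge1/(2L)$ for $|d|\le L$. By (19), $1/C\le\|h_j\|_*\le L$ when $\varepsilon$ is small. By (20),

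$$
\big|\,|b_j|\,\|h_j\|_*-|\tau\lambda_j|\,\|x_j\|_*\big|\le C\varepsilon .
$$

Some $|b_j|$ is at least $(D+1)^{-1/2}$, and that index gives $|\tau|\ge1/C$. The index $m$ then gives $|b_m|\ge1/C$. Dividing (20) for $j=m$ by $b_m$ proves (7), with $\alpha_m=-\tau/b_m$.

**Step 4: the shared components.** The errors in (7) are bounded by a constant. By (19), their absolute values also have sample mean $O(\varepsilon)$. Thus

$$
\mathbf B^{(q)}\mathbf f^{(q)}=\mathbf G_q(\mathbf s,\mathbf c^{(q)})+\mathbf r_q,
$$

where $\mathbf G_q$ is affine, $\|\mathbf r_q\|\le C$, and $\mathbb E\|\mathbf r_q\|+\mathbb E_N\|\mathbf r_q\|\le C\varepsilon$.

It follows that $\mathbb E_N\|\mathbf G_1-\mathbf G_2\|\le C\varepsilon$. By (18), all coefficients of $\mathbf G_1-\mathbf G_2$ are $O(\varepsilon)$, including those of $\mathbf c^{(1)}$ and $\mathbf c^{(2)}$. So both $\mathbf G_q$ are within $C\varepsilon$ of $\boldsymbol\Theta\mathbf s+\mathbf d:=\mathbf G_1(\mathbf s,\mathbf 0)$ on $\mathcal Z$.

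Finally, for a unit vector $\mathbf v$, the sample variance of $\mathbf v^\top\mathbf B^{(1)}\mathbf f^{(1)}$ equals $1$ and is at most $C\|\boldsymbol\Theta^\top\mathbf v\|^2+C\varepsilon$. This proves (8). ∎

## Appendix F: Proof of Proposition 1

We use a hypercube construction in the style of Assouad. Choose an interval on which the density of $x_m$ is bounded below, and rescale it to $[0,1]$. Divide it into $2N$ cells of width $w=1/(2N)$. Let $t_k$ be the tent function on cell $k$ with slopes $\pm1/2$, so that $\int t_k=w^2/8$. For independent uniform signs $\sigma_k$, set

$$
g_m^{-1}(y)=y+\sum_k\sigma_kt_k(y).
$$

This increasing function maps each cell onto itself. The density of $y_m$ is at least $1/C$ on $[0,1]$, whatever the signs are.

Condition on the latent samples, and choose $N$ cells that contain no sample of $x_m$. Condition also on the signs of the other cells and on any randomness of the estimator. Then $\hat f$ is fixed, while the $N$ chosen signs remain uniform. If $\hat f$ is not integrable on $[0,1]$, only $\alpha=0$ gives a finite error, and we replace $\hat f$ by zero.

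For any $\alpha$ and $d$, the error is at least

$$
\frac{w^2}{C}\sum_{k\text{ chosen}}|\xi_k-\sigma_k|,\qquad \xi_k=\frac8{w^2}\int_{\text{cell }k}\big(\alpha\hat f(y)+d-y\big)\,dy .
$$

The vector $\boldsymbol\xi$ lies in a fixed subspace of dimension at most three, so it has $O(N^3)$ possible sign patterns. By Hoeffding's inequality, a fixed pattern differs from $\boldsymbol\sigma$ in fewer than $N/4$ places with probability at most $e^{-N/8}$. Each difference adds at least $1$ to the sum.

Thus, with probability $1-O(N^3e^{-N/8})$, the error is at least $1/(CN)$ for all $\alpha$ and $d$. Averaging over the signs yields one $g_m$ with the stated property. ∎

## Appendix G: Proof of Theorem 4

Let $\varepsilon=\log(2/\delta)/N$. We work on the event of Appendix E, with the additional pairs $(\theta,\Lambda)$ used below.

The functional $\Gamma_j$ is linear, vanishes on constants, and satisfies $|\Gamma_j(\varphi)|\le\mathbb E_N|\varphi|$. Regard $x_j$ as a monotone function of $y_j$. The sign of $\Gamma_j(x_j)$ is its direction of monotonicity. Moreover, $|\Gamma_j(x_j)|=\min_d\mathbb E_N|x_j-d|$, which lies in $[1/C,C]$ by (18).

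**Step 1: the first program finds the signs.** Put $\tau_*=-1/\Gamma_m(x_m)$. The functions $\varphi_j^*=\tau_*\lambda_jx_j$ are feasible for (9) with $t\le C$. Hence an optimal solution has $|\varphi_j^\pm|\le C$. Its sum $F=\sum_j\varphi_j$ vanishes at all samples.

Apply Lemma 2 to the $2(D+1)\le2M$ monotone terms of $F$, with zero affine parts. This gives $\mathbb E|F|\le\eta$, where $\eta=C\theta+C_\theta\varepsilon$ and the first constant does not depend on $\theta$. Lemma 1, followed by Lemma 2 with two terms, gives

$$
\mathbb E_N|\varphi_j-\tau\lambda_jx_j-d_j|\le C\eta .
$$

Therefore $\Gamma_j(\varphi_j)=\tau\lambda_j\Gamma_j(x_j)+O(\eta)$. The index $m$ shows that $\tau=\tau_*+O(\eta)$.

Choose $\theta$ to be a small constant, and then require $\varepsilon$ to be small. Then $\Gamma_j(\varphi_j)$ and $\Gamma_j(\varphi_j^*)$ have the same sign whenever $\lambda_j\ne0$. When $\lambda_j=0$, we have $\varphi_j^*=0$. So $(\varphi_j^*)$ is also feasible for the second program.

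**Step 2: the second program removes the distortion.** Its solution consists of monotone functions that are bounded by $C$ and sum to zero at the samples. Step 2 of Appendix E and (19) give

$$
\mathbb E_N|\varphi_m+\tau x_m-d_m|\le C\varepsilon
$$

for some $\tau$ and $d_m$. The constraint $\Gamma_m(\varphi_m)=1$ forces $1/C\le|\tau|\le C$. It also makes the sample standard deviation of $\varphi_m$ at least $1$.

Hence the standardized $f_m$ are bounded by a constant, and

$$
\mathbf f^{(q)}=\tilde{\mathbf f}^{(q)}+\mathbf r_q,\qquad \|\mathbf r_q\|\le C,\qquad\mathbb E_N\|\mathbf r_q\|\le C\varepsilon.
$$

Here $\tilde{\mathbf f}^{(q)}$ is the sample-centered $\mathbf x^{(q)}$, with each entry multiplied by a number of magnitude in $[1/C,C]$.

**Step 3: the linear stage.** All sample covariances and cross-covariances of $\mathbf f$ and $\tilde{\mathbf f}$ differ by $O(\varepsilon)$. The covariance of $\tilde{\mathbf f}^{(q)}$ has rank $D_q$, with nonzero eigenvalues in $[1/C,C]$. By the Davis–Kahan theorem [23], an $O(\varepsilon)$ perturbation moves a spectral subspace with a constant eigenvalue gap by $O(\varepsilon)$. Thus $\mathcal V_q$ is within $O(\varepsilon)$ of the range of that covariance, and $\mathbb E_N\operatorname{dist}(\mathbf f^{(q)},\mathcal V_q)\le C\varepsilon$.

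Choose orthonormal bases of these two subspaces within $O(\varepsilon)$ of each other. In these bases, whiten $\mathbf f^{(q)}$ and $\tilde{\mathbf f}^{(q)}$ by the inverse square roots of their covariances. The resulting maps $\mathbf X_q,\tilde{\mathbf X}_q\in\mathbb R^{D_q\times M_q}$ are bounded and differ by $O(\varepsilon)$. The whitened cross-covariances $\mathbf H$ and $\tilde{\mathbf H}$ also differ by $O(\varepsilon)$.

The matrix $\tilde{\mathbf H}$ has $K$ singular values equal to $1$. The others are the sample canonical correlations of $\mathbf c^{(1)}$ and $\mathbf c^{(2)}$ after regression on $\mathbf s$. They are at most $1-1/C$, because the sample covariance of $\mathbf z$ is well conditioned. Hence every eigenvalue of

$$
\boldsymbol\Xi=\begin{bmatrix}\mathbf I&-\tilde{\mathbf H}\\-\tilde{\mathbf H}^\top&\mathbf I\end{bmatrix}
$$

is either $0$ or at least $1/C$.

Corresponding rows of $\mathbf B^{(1)}$ and $\mathbf B^{(2)}$ have the form $\mathbf p_q^\top\mathbf X_q$, where $\mathbf p=(\mathbf p_1,\mathbf p_2)$ is one of the $K$ leading singular pairs of $\mathbf H$. Its singular value is $1+O(\varepsilon)$, so $\|\boldsymbol\Xi\mathbf p\|\le C\varepsilon$. Therefore

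$$
\mathbb E_N\big(\mathbf p_1^\top\tilde{\mathbf X}_1\tilde{\mathbf f}^{(1)}-\mathbf p_2^\top\tilde{\mathbf X}_2\tilde{\mathbf f}^{(2)}\big)^2=\mathbf p^\top\boldsymbol\Xi\mathbf p\le C\|\boldsymbol\Xi\mathbf p\|^2\le C\varepsilon^2 .
$$

Removing the tildes changes the mean absolute mismatch by $O(\varepsilon)$. Hence $\rho\le C\varepsilon$. The output is admissible for a constant $L$, and Theorem 3 gives (7) and (8). ∎

## References

[1] Q. Lyu and X. Fu, "Nonlinear multiview analysis: Identifiability and neural network-assisted implementation," *IEEE Trans. Signal Process.*, 2020. arXiv:1909.09177.

[2] Q. Lyu and X. Fu, "Identifiability-guaranteed simplex-structured post-nonlinear mixture learning via autoencoder," *IEEE Trans. Signal Process.*, 2021. arXiv:2106.09070.

[3] Q. Lyu and X. Fu, "Provable subspace identification under post-nonlinear mixtures," *NeurIPS*, 2022. arXiv:2210.07532.

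[4] Q. Lyu and X. Fu, "Finite-sample analysis of deep CCA-based unsupervised post-nonlinear multimodal learning," *IEEE Trans. Neural Netw. Learn. Syst.*, 2023.

[5] H. Hotelling, "Relations between two sets of variates," *Biometrika*, 1936.

[6] M. S. Ibrahim and N. D. Sidiropoulos, "Cell-edge interferometry: Reliable detection of unknown cell-edge users via canonical correlation analysis," *IEEE SPAWC*, 2019.

[7] A. Taleb and C. Jutten, "Source separation in post-nonlinear mixtures," *IEEE Trans. Signal Process.*, 1999.

[8] Q. Lyu, X. Fu, W. Wang, and S. Lu, "Understanding latent correlation-based multiview learning and self-supervision: An identifiability perspective," *ICLR*, 2022.

[9] J. von Kügelgen et al., "Self-supervised learning with data augmentations provably isolates content from style," *NeurIPS*, 2021.

[10] P. A. Karakasis and N. D. Sidiropoulos, "Revisiting deep generalized canonical correlation analysis," *IEEE Trans. Signal Process.*, 2023.

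[11] P. A. Karakasis and W. Saad, "From common information to canonical correlation analysis and beyond: Bridging information theory, signal processing, and machine learning," arXiv:2610.28978, 2026.

[12] Z. Han, S. Matthes, and H. Shen, "Provable affine identifiability of nonlinear CCA under latent distributional priors," *AISTATS*, 2026. arXiv:2510.04758.

[13] Z. Han, S. Matthes, and H. Shen, "Provable subspace identification of nonlinear multi-view CCA," arXiv:2602.23785, 2026.

[14] J. B. Kruskal and R. N. Shepard, "A nonmetric variety of linear factor analysis," *Psychometrika*, 1974.

[15] D. J. Donnell, A. Buja, and W. Stuetzle, "Analysis of additive dependencies and concurvities using smallest additive principal components," *Ann. Statist.*, 1994.

[16] C. G. Khatri and C. R. Rao, "Solutions to some functional equations and their applications to characterization of probability distributions," *Sankhyā A*, 1968.

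[17] A. Pinkus, *Ridge Functions*. Cambridge Univ. Press, 2015.

[18] B. E. Petersen, K. T. Smith, and D. C. Solmon, "Sums of plane waves, and the range of the Radon transform," *Math. Ann.*, 1979.

[19] J. Boman, "On the closure of spaces of sums of ridge functions and the range of the X-ray transform," *Ann. Inst. Fourier*, 1984.

[20] T. Liang, A. Rakhlin, and K. Sridharan, "Learning with square loss: Localization through offset Rademacher complexity," *COLT*, 2015.

[21] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*. Springer, 1991.

[22] R. A. DeVore and G. G. Lorentz, *Constructive Approximation*. Springer, 1993.

[23] C. Davis and W. M. Kahan, "The rotation of eigenvectors by a perturbation. III," *SIAM J. Numer. Anal.*, 1970.
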